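# Stochastic Survivable Network Design Problems: Multi-Scenario Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For two-stage stochastic survivable network design with full-dimensional deterministic polytopes, Ljubić, Mutzel, and Zey proved that each nontrivial deterministic facet yields a stochastic facet involving one scenario. We extend this theorem, under the same assumption, to several scenarios. Given a nontrivial facet for the joint requirements of a set of scenarios, we describe all stochastic facets on these scenarios with the same first-stage part and right-hand side. We give a necessary and sufficient condition for one of them to couple several scenarios. If enough scenarios share their requirements, this happens for every nontrivial facet except the cuts with right-hand side one.

We derive explicit coupling facets from cut and partition inequalities. For requirements $q\ge2$, one such facet can improve the bound of all single-scenario inequalities by a factor arbitrarily close to $q$. Finally, consider a 2-connected graph $G$ with at least three scenarios whose requirements are either binary or identical. We prove that single-scenario facets describe the polytope exactly when all scenarios ask for one path between the same nodes $s,t$ and $G+st$ is outerplanar.

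*Keywords:* stochastic network design, facets, lifting, matroids, outerplanar graphs

## 1. Introduction

**Motivation.** In the two-stage stochastic survivable network design problem (SSNDP), some edges are bought before costs and connectivity requirements are known. The network is completed after one of finitely many scenarios has been revealed. Much is known about the facets of the deterministic problem (SNDP), so it is natural to ask what they say about the stochastic polytope.

Ljubić, Mutzel, and Zey [14, Theorem 3] showed that a facet $\pi x\ge\pi_0$ of scenario $k$ becomes the stochastic facet $\pi x^0+\pi x^k\ge\pi_0$. Such inequalities treat the scenarios one at a time. They allow a fractional first stage to be decomposed into integer solutions in a different way for each scenario. We show that deterministic facets also generate inequalities that restrict this freedom, and we determine exactly when they do.

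**Previous work.** Single-scenario facets were later studied for a single-node flow polytope [16]. For general stochastic mixed-integer programs, Karagoz, Mildebrath, and Schaefer [12] give necessary and sufficient conditions under which such a facet remains a facet of the extensive form. In these results the inequality still involves one scenario. Dey, Molinaro, and Wang [6] show that for general covering programs with $K$ scenarios, single-scenario cuts can leave a gap arbitrarily close to $K$. Guan, Ahmed, and Nemhauser [10] combine inequalities of different scenarios, with applications to knapsack and lot-sizing problems.

The strongest SSNDP model in [14] is the semi-directed formulation $(SD_2)$. For stochastic Steiner trees, further formulations appear in [13, 21], and graphs of bounded treewidth are studied in [4]. Problems on two overlapping forests or spanning trees are treated in [1, 11].

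**Our contribution.** We keep the full-dimensionality assumption of [14].

*Facets.* Theorem 2 contains the facet theorem of [14] as its one-scenario case. Its first part applies the classical principle of simultaneous lifting [20]. Its second part, our main result, is an exact criterion for the existence of a lifted facet that couples scenarios. Theorem 3 characterizes the lifted facets with binary coefficients for a matroidal class of inequalities, which includes cut and partition inequalities under suitable connectivity conditions.

*Formulations.* The new inequalities give a model that is strictly stronger than $(SD_2)$ (Theorem 4). Its relaxation can be solved in polynomial time if the requirements are bounded and every scenario has to connect all nodes.

*Completeness.* If three scenarios share a requirement matrix with an entry of at least two, the facets of [14] never suffice (Theorem 5). For binary requirements on 2-connected graphs, we determine all instances in which they do (Theorem 6).

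**Organization of the paper.** Section 2 collects deterministic facts. Section 3 contains the facet theorems and the new model. Section 4 treats complete descriptions, and Section 5 lists open questions.

## 2. The deterministic survivable network design problem

**Definition.** Let $G=(V,E)$ be a simple connected graph and let $\mathbf r$ be a symmetric matrix of nonnegative integers. An edge set is *feasible* if it contains $r_{uv}$ edge-disjoint $u$–$v$ paths for all $u\ne v$. Equivalently, it has at least $f(W)=\max\{r_{uv}\mid u\in W,\ v\notin W\}$ edges in every cut $\delta(W)$. Supersets of feasible sets are feasible.

We identify edge sets with their incidence vectors and write $\pi(X)=\sum_{e\in X}\pi_e$. We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ by $X+e$ and $X-e$. The SNDP polytope is the convex hull of the feasible sets. It is full-dimensional if and only if $E-e$ is feasible for every $e$, which we assume.

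**Polyhedral properties.** A facet is *proper* if it is not defined by a bound $x_e\ge0$ or $x_e\le1$. It is a *unit facet* if it is defined by $x(D)\ge1$ for some $D\subseteq E$. A feasible set is *tight* if it satisfies the facet inequality with equality. The following facts are standard.

**Lemma 1.** *Let $\pi x\ge\pi_0$ define a proper facet. Then every edge lies in some tight set and is missed by some tight set, $\pi\ge0$, and $\pi_0>0$. A proper unit facet is defined by a cut inequality $x(\delta(W))\ge1$.*

*Proof.* The first statement holds because the facet is not defined by a bound. Adding $e$ to a tight set that misses it gives $\pi_e\ge0$. A tight set containing an edge with $\pi_e>0$ gives $\pi_0>0$.

If $x(D)\ge1$ is valid, then $E\setminus D$ is infeasible, so $|\delta(W)\setminus D|<f(W)$ for some $W$. Hence $x(D)\ge1$ follows from $x(\delta(W))\ge f(W)$ and bounds on the edges in the symmetric difference of $D$ and $\delta(W)$. No bound is tight on all of a proper facet, so $D=\delta(W)$. □

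## 3. The stochastic survivable network design problem

**Definition.** Each scenario $k\in\mathcal K=\{1,\dots,K\}$ has a nonzero requirement matrix $\mathbf r^k$. It is *unitary*, meaning that the pairs with positive requirement form a connected graph. Let $f^k$, $\mathcal F^k$, and $\mathcal S^k$ be the associated cut function, family of feasible sets, and polytope. Throughout, every $\mathcal S^k$ is full-dimensional.

A *solution* consists of a first stage $X$ and recourse sets $Y^k\subseteq E\setminus X$ with $X\cup Y^k\in\mathcal F^k$ for all $k$. Its incidence vector is $(x^0,x^1,\dots,x^K)$, and its cost is $c^0x^0+\sum_kp^kc^kx^k$, where $p^k$ is the probability of scenario $k$. The convex hull $\mathcal S$ of all solutions is full-dimensional [14, Lemma 1].

**Theorem 1** (Ljubić, Mutzel, and Zey [14]). *If $\pi x\ge\pi_0$ defines a proper facet of $\mathcal S^k$, then $\pi x^0+\pi x^k\ge\pi_0$ defines a facet of $\mathcal S$.*

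These inequalities, together with $x\ge0$ and $x^0+x^k\le\mathbf 1$, describe the polytope
$$\mathcal S^\circ=\{x\ge0\mid x^0+x^k\in\mathcal S^k\ \ \forall k\in\mathcal K\}\supseteq\mathcal S .$$

Let $x\in\mathcal S^\circ$ and fix $k$. Draw a feasible set with mean $x^0+x^k$, and assign each of its edges $e$ to the first stage with probability $x^0_e/(x^0_e+x^k_e)$. This shows that $(x^0,x^k)$ is a convex combination of solutions for scenario $k$ alone. Hence $\mathcal S^\circ$ satisfies *every* valid inequality that involves at most one scenario. In particular, $\mathcal S=\mathcal S^\circ$ if and only if no facet of $\mathcal S$ involves two or more scenarios.

### 3.1. Facets coupling several scenarios

For $\emptyset\ne J\subseteq\mathcal K$, let $\mathcal F^J=\bigcap_{k\in J}\mathcal F^k$ and $\mathcal S^J=\operatorname{conv}\mathcal F^J$. This is the deterministic polytope for the requirements $\max_{k\in J}\mathbf r^k$. Fix a proper facet $\pi x\ge\pi_0$ of $\mathcal S^J$, and put
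$$D=\{e\mid\pi_e>0\},\qquad L=\{k\in J\mid \pi x\ge\pi_0\text{ is valid for }\mathcal S^k\}.$$

Let $\Lambda$ be the set of all $\alpha=(\alpha^k)_{k\in J}$ for which
$$\pi x^0+\sum_{k\in J}\alpha^kx^k\ge\pi_0\tag{1}$$
is valid for $\mathcal S$. We call (1) an *extension* if it defines a facet of $\mathcal S$. An extension is *coupling* if at least two of the vectors $\alpha^k$ are nonzero.

When we specify a solution, recourse sets that are not mentioned are $Y^k=\emptyset$ for $k\in J$ and $Y^k=E\setminus X$ for $k\notin J$.

**Lemma 2.** *The set $\Lambda$ is a nonempty polyhedron in the nonnegative orthant, and its recession cone is this orthant. A vector $\alpha\ge0$ lies in $\Lambda$ if and only if (1) holds for all solutions in which $\alpha^k_e<\pi_e$ for every $k\in J$ and $e\in Y^k$.*

*Proof.* Each solution imposes one linear inequality on $\alpha$, with nonnegative coefficients. A tight set $X\in\mathcal F^J$ missing $e$, together with $Y^k=\{e\}$, imposes $\alpha^k_e\ge0$.

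Suppose that $\alpha\ge0$ and that $\alpha^k_e\ge\pi_e$ for some $k\in J$ and $e\in Y^k$. Move $e$ to $X$ and remove it from all recourse sets. This gives a solution and does not increase the left-hand side of (1). Repeating the step proves the second statement.

Finally, the vector with $\alpha^k=\pi$ for all $k$ lies in $\Lambda$, because every solution that must be tested has $X\in\mathcal F^J$. □

**Theorem 2.** *Let $\pi x\ge\pi_0$ define a proper facet of $\mathcal S^J$.*

*(a) Inequality (1) is an extension if and only if $\alpha$ is a vertex of $\Lambda$. Every extension satisfies $0\le\alpha^k\le\pi\le\sum_{l\in J}\alpha^l$ for all $k\in J$. The non-coupling extensions are exactly the inequalities $\pi x^0+\pi x^k\ge\pi_0$ with $k\in L$.*

*(b) There is no coupling extension if and only if $L\neq\emptyset$ and, for every choice of edges $e_k\in D$ $(k\in L)$, some $X\subseteq E$ satisfies*
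$$X\in\mathcal F^k\quad(k\in J\setminus L),\qquad X+e_k\in\mathcal F^k\ \text{ and }\ \pi(X)+\pi_{e_k}=\pi_0\quad(k\in L).\tag{2}$$

*Proof.* (a) Suppose that $\alpha$ is the midpoint of two distinct points of $\Lambda$. Then (1) is the average of two valid inequalities that are not multiples of it, so it does not define a facet.

Conversely, let $\alpha$ be a vertex. Let $\beta^0x^0+\sum_{k\in\mathcal K}\beta^kx^k=\beta_0$ hold for all solutions at which (1) is tight. Every tight set $X\in\mathcal F^J$ gives such a solution. For $l\notin J$ and $e\in E$, choose a tight $X$ missing $e$. Since $E-e\in\mathcal F^l$, we may remove $e$ from $Y^l$, and so $\beta^l_e=0$.

It follows that $\beta^0(X)=\beta_0$ for all tight sets $X$. Therefore $(\beta^0,\beta_0)=\lambda(\pi,\pi_0)$ for some $\lambda$. The vector $(\beta^k-\lambda\alpha^k)_{k\in J}$ is then orthogonal to all constraints of $\Lambda$ that are tight at $\alpha$. It vanishes because $\alpha$ is a vertex. Thus the equation is a multiple of (1), and (1) defines a facet.

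By Lemma 2, the componentwise minimum $(\min\{\alpha^k,\pi\})_{k\in J}$ lies in $\Lambda$, and a vertex is componentwise minimal in $\Lambda$. Hence $\alpha^k\le\pi$. The facet is not defined by $x^0_e\ge0$, so some tight solution has $e\in X$. Moving $e$ from $X$ to all recourse sets gives $\sum_l\alpha^l_e\ge\pi_e$.

A non-coupling extension therefore has $\alpha^k=\pi$ for one $k$ and zero elsewhere. Testing it on first stages $X\in\mathcal F^k$ with $Y^k=\emptyset$ shows that $k\in L$. Conversely, if $k\in L$, then $\pi x\ge\pi_0$ defines a proper facet of $\mathcal S^k\supseteq\mathcal S^J$. The statements just proved, applied to $\{k\}$ in place of $J$, show that $\pi x^0+\pi x^k\ge\pi_0$ defines a facet.

(b) The polyhedron $\Lambda$ has a vertex, so the case $L=\emptyset$ follows from (a). Let $L\ne\emptyset$. Let $\Lambda_0\subseteq\Lambda$ be the convex hull of the non-coupling vertices plus the nonnegative orthant. Then
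$$\Lambda_0=\Big\{\alpha\ge0\ \Big|\ \sum_{k\in L}\min_{e\in D}\frac{\alpha^k_e}{\pi_e}\ge1\Big\},$$
and there is no coupling extension if and only if $\Lambda=\Lambda_0$.

Suppose that (2) can always be satisfied, and let $\alpha\in\Lambda$. Choose $e_k$ attaining the $k$-th minimum, and take $X$ as in (2). Since $\pi(X)<\pi_0$, no $e_k$ lies in $X$. The solution with $Y^k=\{e_k\}$ for $k\in L$ gives
$$\sum_{k\in L}\alpha^k_{e_k}\ge\pi_0-\pi(X).$$
The right-hand side equals every $\pi_{e_k}$, so $\alpha\in\Lambda_0$.

Now suppose that (2) fails for some choice $(e_k)$. Let $\ell\in L$ maximize $\pi_{e_\ell}$. Let $\mathcal X$ consist of all $X$ with $X\in\mathcal F^k$ for $k\in J\setminus L$ and $X+e_k\in\mathcal F^k$ for $k\in L$. Every $X\in\mathcal X$ satisfies
$$\pi_0-\pi(X)\le\pi_{e_k}\le\pi_{e_\ell}\qquad(k\in L).$$
Equality of the outer terms would give (2). Hence
$$d:=\max\big(\{0\}\cup\{\pi_0-\pi(X)\mid X\in\mathcal X\}\big)<\pi_{e_\ell}.$$

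Put $\alpha^k=\pi$ for all $k\in J$, except that $\alpha^\ell_{e_\ell}=d$ and $\alpha^k_{e_k}=0$ for $k\in L\setminus\{\ell\}$. Then $\alpha\notin\Lambda_0$.

By Lemma 2, it suffices to test (1) on solutions with $Y^k\subseteq\{e_k\}$ for $k\in L$ and $Y^k=\emptyset$ for $k\in J\setminus L$. These have $X\in\mathcal X$. If $Y^\ell=\emptyset$, then $X\in\mathcal F^\ell$ and $\pi(X)\ge\pi_0$. Otherwise the left-hand side is $\pi(X)+d\ge\pi_0$. Thus $\alpha\in\Lambda\setminus\Lambda_0$. □

For $|J|=1$, part (a) is Theorem 1. Part (b) gives the following trichotomy.

**Corollary 1.** *Suppose that $L=J$, as is the case when the scenarios in $J$ share their requirement matrix.*

1. *A unit facet has no coupling extension.*
2. *A facet with two distinct positive coefficients has a coupling extension as soon as $|J|\ge2$.*
3. *Every other proper facet has a coupling extension as soon as $|J|\ge|D|$.*

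*Proof.* For a unit facet, each $e\in D$ lies in a tight set that meets $D$ only in $e$. So $X=E\setminus D$ satisfies (2) for every choice of edges.

In the second case, choose two of the $e_k$ with different coefficients. Then (2) is impossible.

In the third case, the facet is $x(D)\ge q$ for an integer $q\ge2$. Let the $e_k$ run through all of $D$. A set satisfying (2) would avoid $D$ and yet contain $q-1$ edges of $D$. □

Facets with unequal coefficients already occur for Steiner trees [5]. We show below that the bound $|D|$ in the third case cannot be lowered in general.

### 3.2. Cut and partition inequalities

Let $x(D)\ge q$ define a proper facet of $\mathcal S^J$, and put $N=E\setminus D$. We call the facet *matroidal* if there is a matroid $M$ on $D$ such that, for all $X\subseteq D$:

- $N\cup X\in\mathcal F^J$ if and only if $X$ spans $M$;
- for each $k\in J$, whether $N\cup X\in\mathcal F^k$ depends only on the closure of $X$ in $M$.

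The rank of $M$ is then $q$. There are two basic examples.

**Cuts.** Let $D=\delta(W)$ with $|D|>q$. Suppose that each of $G[W]$ and $G[V\setminus W]$ is a single node or is $(q+1)$-edge-connected. Suppose also that every $k\in J$ has $f^k(W)=q$ and no requirement above $q$.

For every $q$-subset $X\subseteq D$, the set $N\cup X$ is $q$-edge-connected, and it remains so after one edge of $N$ is deleted. These tight sets affinely span the hyperplane $x(D)=q$. Hence $x(D)\ge q$ defines a matroidal facet, and $M$ is uniform.

**Partitions.** Let $\max_{k\in J}\mathbf r^k$ be binary and unitary. Partition $V$ into $q+1$ connected classes, each containing a node with a positive requirement, and let $D$ be the set of edges between classes. Whenever $x(D)\ge q$ defines a proper facet, that facet is matroidal. Here $M$ is the graphic matroid of the graph obtained by shrinking the classes.

Recall that the cocircuits of $M$ are the complements of its hyperplanes. Given sets $A^k\subseteq D$, we say that scenario $k$ *covers* a cocircuit $C$ if $C\subseteq A^k$ and $E\setminus C\notin\mathcal F^k$.

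**Theorem 3.** *Let $x(D)\ge q$ define a matroidal facet of $\mathcal S^J$, and let $A^k\subseteq D$ for $k\in J$. The inequality*
$$x^0(D)+\sum_{k\in J}x^k(A^k)\ge q\tag{3}$$
*is valid for $\mathcal S$ if and only if every cocircuit is covered. It defines a facet if and only if, in addition, each $A^k$ is the union of the cocircuits that are covered by $k$ and by no other scenario.*

By Theorem 2(a), these are all the extensions with binary coefficients.

*Proof.* Suppose that every cocircuit is covered. By Lemma 2, consider only solutions with $Y^k\cap A^k=\emptyset$ for $k\in J$. If $|X\cap D|<q$, then $X$ misses a cocircuit $C$. A scenario $k$ covering $C$ has $X\cup Y^k\subseteq E\setminus C\notin\mathcal F^k$, a contradiction. So (3) is valid.

For a cocircuit $C$, let $X_C$ consist of $N$ and a basis of the hyperplane $D\setminus C$. Then $|X_C\cap D|=q-1$, and $X_C+e\in\mathcal F^J$ for every $e\in C$. A scenario $k$ that does not cover $C$ has $X_C\in\mathcal F^k$ or has an edge in $C\setminus A^k$. In both cases it can complete $X_C$ without contributing to (3). If $C$ is uncovered, this gives a solution violating (3).

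Now let (3) be valid, with coefficient vector $\alpha$. If some $e\in A^k$ lies in no cocircuit covered by $k$ alone, then removing $e$ from $A^k$ preserves validity. So $\alpha$ is not a vertex of $\Lambda$.

Suppose instead that the stated condition holds, and let $\alpha\pm\gamma\in\Lambda$. By nonnegativity, $\gamma$ vanishes wherever $\alpha$ does. For $e\in A^k$, choose a cocircuit $C\ni e$ covered by $k$ alone. Take $X=X_C$ and $Y^k=\{e\}$, and complete the other scenarios without contribution. This solution is tight, and it forces $\gamma^k_e=0$. Thus $\alpha$ is a vertex, and Theorem 2 applies. □

For cuts, validity means that every $(q-1)$-subset of $D$ contains one of the sets $D\setminus A^k$. This is the covering condition of Turán systems [19], and the classical pigeonhole construction of such systems gives facets.

**Corollary 2.** *In the cut example, let $q\ge2$. Partition $D$ into $D_1,\dots,D_n$, and choose integers $1\le b_i\le|D_i|$ with $\sum_i(b_i-1)=q-2$. Let $\mathcal B$ consist of all $b_i$-subsets of $D_i$, for $i=1,\dots,n$. For every injection $\sigma:\mathcal B\to J$, the following inequality defines a facet of $\mathcal S$:*
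$$x^0(D)+\sum_{B\in\mathcal B}x^{\sigma(B)}(D\setminus B)\ge q.\tag{4}$$

*Proof.* Every $(q-1)$-subset of $D$ has at least $b_i$ edges in some $D_i$, so every cocircuit is covered.

Let $B\in\mathcal B$ with $B\subseteq D_i$, and let $e\in D\setminus B$. Add to $B$ exactly $b_j-1$ edges of $D_j-e$ for each $j\neq i$. The resulting $(q-1)$-set contains no other member of $\mathcal B$. Its complement in $D$ is a cocircuit that contains $e$ and is covered by $\sigma(B)$ alone. □

For $q=2$, inequality (4) reads $x^0(D)+\sum_{e\in D}x^{\sigma(e)}(D-e)\ge2$ and uses $|D|$ scenarios. If $|J|<|D|$, any choice of the $e_k$ misses some $g\in D$, and $X=N+g$ satisfies (2). Hence the bound in Corollary 1 is sharp.

Coupling facets also arise when the deterministic inequality is valid for no single scenario. The next proof charges a component to its terminal of largest index. Similar orderings are used in Steiner forest formulations [18].

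**Corollary 3.** *Let $G$ be the complete graph on $\{0,\dots,K\}$ with $K\ge2$, and let scenario $k$ ask for one path from $0$ to $k$. Let $A^k$ be the set of edges with an end in $\{1,\dots,k\}$. Then*
$$x^0(E)+\sum_{k=1}^Kx^k(A^k)\ge K$$
*defines a facet of $\mathcal S$. Reordering the scenarios gives $K!$ distinct facets.*

*Proof.* The family $\mathcal F^{\mathcal K}$ consists of the connected spanning subgraphs, and $x(E)\ge K$ defines a matroidal facet of its convex hull. The cocircuits are the cuts $\delta(U)$ with $\emptyset\ne U\subseteq\{1,\dots,K\}$.

Scenario $k$ covers $\delta(U)$ exactly when $k=\max U$. Indeed, it needs $k\in U$, and a node $j>k$ of $U$ would give the edge $\{0,j\}\in\delta(U)\setminus A^k$. The cuts $\delta(\{k\})$ and $\delta(\{i,k\})$ with $1\le i<k$ have union $A^k$. So Theorem 3 applies. The sets $A^k$ increase strictly, so different orders give different facets. □

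In this instance each $\mathcal S^k$ is described by bounds and $2^{K-1}$ cuts. Theorem 1 therefore gives at most $K2^{K-1}$ facets in total, whereas one deterministic inequality has at least $K!$ extensions.

### 3.3. A stronger formulation

The model $(SD_2)$ of [14] fractionally orients $x^0+x^k$ in each scenario. We use three of its properties from [14]. It is a valid formulation in which different scenarios share only $x^0$. Its relaxation implies $x\ge0$, $x^0+x^k\le\mathbf 1$, and all undirected cut inequalities. It can be separated in polynomial time. By the first property, the projection of its relaxation contains $\mathcal S^\circ$.

For a cut $D=\delta(W)$ and an integer $q\ge2$, let $J=\{k\mid f^k(W)\ge q\}$, and suppose that $J\neq\emptyset$. Consider the inequalities
$$x^0(D)+\sum_{k\in J}\sum_{e\in D}\alpha^k_ex^k_e\ge q,\tag{5}$$
where $\alpha\ge0$ satisfies
$$\sum_{k\in J}\ \min_{e\in D\setminus H}\alpha^k_e\ge1\qquad\text{for all }H\subseteq D\text{ with }|H|=q-1.\tag{6}$$
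They include (4). Let $(SD_3)$ be the model $(SD_2)$ with all these inequalities added.

**Theorem 4.** *(a) The formulation $(SD_3)$ is valid.*

*(b) Fix $\rho$. If all requirements are at most $\rho$ and $f^k(W)\ge1$ for all $k$ and all $\emptyset\ne W\subsetneq V$, then the relaxation of $(SD_3)$ can be solved in polynomial time.*

*(c) For every $q\ge2$ and $\varepsilon>0$, there is an instance with all requirements equal to $q$ in which both the integer optimum and the bound of $(SD_3)$ equal $q$. The minimum over $\mathcal S^\circ$, and hence the bound of $(SD_2)$, is at most $1+\varepsilon$.*

*Proof.* (a) Take a solution with $|X\cap D|=q-j$, where $j\ge1$. Fix a $j$-subset $I\subseteq D\setminus X$. For $b\in I$, put $H_b=(X\cap D)\cup(I-b)$.

Each $k\in J$ has $|Y^k\cap D|\ge j$. So there is an injection $\varphi_k:I\to Y^k\cap D$ that fixes $I\cap Y^k$ pointwise. It maps the other elements of $I$ outside $I$, and hence $\varphi_k(b)\notin H_b$. By (6),
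$$\sum_{k\in J}\alpha^k(Y^k\cap D)\ge\sum_{b\in I}\sum_{k\in J}\alpha^k_{\varphi_k(b)}\ge j.$$

(b) Let $x$ come from a point that satisfies the relaxation of $(SD_2)$, and put $y^k=x^0+x^k$. By (6), for any $H$ the left-hand side of (5) is at least
$$x^0(D)+\min_{k\in J}x^k(D\setminus H)\ge\min_{k\in J}y^k(D)-(q-1).$$
So a violated inequality has $y^k(D)<2\rho$ for some $k$. Every cut has $y^k$-weight at least one.

For each fixed factor, the cuts whose weight is within that factor of a positive minimum can be listed in polynomial time [17]. We list them for the factor $2\rho$ and each $k$. For each listed cut and each $q\le\rho$, minimizing the left-hand side of (5) subject to (6) is a linear program of polynomial size, with one auxiliary variable for each pair $(k,H)$. Its basic solutions have polynomial encoding length. Separation, and hence optimization [9], takes polynomial time.

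(c) Let $G$ be complete on $m+1$ nodes, where $m\ge q+2$, and let $D$ be the star of one node. Take one scenario for each $(q-1)$-subset $B\subseteq D$. Choose the costs so that the objective is the left-hand side of (4) with $n=1$ and $b_1=q-1$. By Corollary 2, the integer optimum and the bound of $(SD_3)$ equal $q$.

Put $\tau=1/(m-q+1)$. Let $x^0$ equal $\tau$ on $D$ and $1$ on $N=E\setminus D$. In the scenario of $B$, let $x^k$ equal $1-\tau$ on $B$ and $0$ elsewhere. Then $x^0+x^k$ is the average of the feasible sets $(N\cup B)+e$ with $e\in D\setminus B$. So $x\in\mathcal S^\circ$. Its cost $m\tau$ tends to $1$ as $m$ grows. □

## 4. When single-scenario facets suffice

Some facets of $\mathcal S$ need not be extensions, so Theorem 2 alone does not decide whether $\mathcal S=\mathcal S^\circ$. We use a parity argument of the kind familiar from balanced matrices [2].

Let $H\subseteq E$, and let $e,g\in H$ be distinct. In both definitions below, $Q$ is an edge set with $Q\cap H=H-e-g$.

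- Scenario $k$ *opposes* $e$ and $g$ if, for some $Q$, we have $Q\notin\mathcal F^k$ and $Q+e,\ Q+g\in\mathcal F^k$.
- Scenario $k$ *ties* $e$ and $g$ if, for some $Q$ and some edge $h\notin Q\cup H$, we have $Q+e,\ Q+g\notin\mathcal F^k$ and $Q+e+g,\ Q+h\in\mathcal F^k$.

**Lemma 3.** *Let $H=\{e_1,\dots,e_n\}$ with $n\ge2$, indexed cyclically. Suppose that $n$ distinct scenarios are given, the $i$-th of which opposes or ties $e_i$ and $e_{i+1}$. If the number of oppositions is odd, then $\mathcal S\ne\mathcal S^\circ$.*

*Proof.* Let $x^0$ equal $1/2$ on $H$ and $0$ elsewhere. For each given scenario, let $x^0+x^k$ be the midpoint of the two feasible sets in the definition. For all other scenarios, let $x^0+x^k=\mathbf 1$. Then $x\in\mathcal S^\circ$.

Suppose that $x$ is the mean of a random solution, and put $Z^k=X\cup Y^k$. In an opposition, $Q\subseteq Z^k\subseteq Q+e+g$, so $Z^k$ contains $e$ or $g$. Both have probability $1/2$, so it contains exactly one of them almost surely. In a tie, the same reasoning shows that $Z^k$ contains exactly one of $e,h$ and exactly one of $g,h$. Thus it contains both or neither of $e,g$.

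Since $X\subseteq Z^k$ and their means agree on $e$ and $g$, the same statements hold for $X$. Membership in $X$ therefore changes an odd number of times around the cycle, which is impossible. □

### 4.1. Higher requirements

**Theorem 5.** *Suppose that three scenarios share a requirement matrix whose polytope has a proper facet that is not a unit facet. Then $\mathcal S\ne\mathcal S^\circ$. The hypothesis holds whenever the shared matrix has an entry of at least two.*

*Proof.* Let $\mathcal F$ be the shared family, and let $\pi x\ge\pi_0$ be the facet, with support $D$. Suppose that $\mathcal S=\mathcal S^\circ$. Apply Theorem 2(b) to two of the three scenarios. For all $e,g\in D$, we obtain a set $X$ with
$$X+e,\ X+g\in\mathcal F,\qquad\pi(X)+\pi_e=\pi(X)+\pi_g=\pi_0.$$
Thus the facet is $x(D)\ge q$ with $q\ge2$, and $X\notin\mathcal F$.

Call an inclusion-minimal set $C$ with $E\setminus C\notin\mathcal F$ a *blocker*. The set $E\setminus X$ contains a blocker, and this blocker must contain $e$ and $g$. So any two edges of $D$ lie in a common blocker. However, no blocker $C$ contains $D$. Otherwise, for $e\in D$, the feasible set $(E\setminus C)+e$ would have only one edge in $D$.

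Choose a minimal $R\subseteq D$ that lies in no blocker. Then $|R|\ge3$. Take $H=\{e_1,e_2,e_3\}\subseteq R$ and blockers $C_i\supseteq R-e_i$. We have $e_i\notin C_i$. With $Q=E\setminus C_i$, the $i$-th scenario opposes the two edges of $H-e_i$. This contradicts Lemma 3.

Finally, if all proper facets are unit facets, then every spanning tree is feasible by Lemma 1. No requirement can then exceed one. □

### 4.2. Steiner trees

Now let all requirements be binary. Scenario $k$ then asks to connect a terminal set $T^k$ with $|T^k|\ge2$.

A *series-parallel network* is built from single edges by series and parallel compositions at two end nodes. We call it *one-sided* if it can be built so that every parallel composition has a single edge as one of its two parts. The one-sided networks are exactly the paths with pairwise noncrossing chords. Indeed, such a path with at least two edges either has a chord joining its ends or splits at a cut node, and both compositions preserve this form.

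A 2-connected outerplanar graph is a cycle with noncrossing chords. Hence, for 2-connected $G$, the graph $G+st$ is outerplanar if and only if $G$ is a parallel composition of at most two one-sided $s$–$t$ networks and possibly the edge $st$.

**Theorem 6.** *Let $G$ be 2-connected, let $K\ge2$, and let all requirements be binary. Then $\mathcal S=\mathcal S^\circ$ if and only if all scenarios have the same terminal set $T$ and the following holds.*

*(a) If $K=2$: every component $R$ of $G-T$ has exactly two neighbors in $T$, and the edges meeting $R$ form a series-parallel network between them.*

*(b) If $K\ge3$: $T=\{s,t\}$ and $G+st$ is outerplanar.*

*Proof.* **Step 1: obstructions.** The equality $\mathcal S=\mathcal S^\circ$ is inherited when a scenario is dropped, since this is a projection of both polytopes. It is also inherited when an edge $e$ is deleted or contracted. These operations correspond to the faces $x^0_e=\dots=x^K_e=0$ and $x^0_e=1$, respectively. Under contraction, terminals are replaced by their images.

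Lemma 3, whose proof does not use full-dimensionality, excludes the following five minors.

1. *A triangle $uvw$ with $v\in T^1$, $|T^1|\ge2$, and $T^2=\{u,w\}$.* Take $H=\{vu,vw\}$. Scenario 1 opposes these edges with $Q=\{uw\}$. Scenario 2 ties them with $Q=\emptyset$ and $h=uw$.

2. *Edges $va,vb,vc,ab,bc$, with $a,c$ terminals and $v$ a nonterminal in two scenarios.* Take $H=\{va,vb\}$. One scenario opposes these edges with $Q=\{ab,vc\}$. The other ties them with $Q=\{bc\}$ and $h=ab$.

3. *A triangle whose nodes are all terminals in three scenarios.* Let $H$ be its edge set. Each pair of edges is opposed, with $Q$ consisting of the third edge.

4. *Three paths $s\,m_i\,t$, with terminal set $\{s,t\}$ in three scenarios.* Take $H=\{sm_1,sm_2,sm_3\}$. For $\{i,j,l\}=\{1,2,3\}$, scenario $i$ opposes $sm_j$ and $sm_l$ with $Q=\{sm_i,m_jt,m_lt\}$.

5. *Edges $st,su,um_1,um_2,m_1t,m_2t$, with terminal set $\{s,t\}$ in three scenarios.* Take $H=\{su,um_1,um_2\}$. For $\{i,j\}=\{1,2\}$, scenario $i$ ties $su$ and $um_i$ with $Q=\{m_it,um_j\}$ and $h=st$. Scenario 3 opposes $um_1$ and $um_2$ with $Q=\{su,m_1t,m_2t\}$.

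**Step 2: necessity.** Assume that $\mathcal S=\mathcal S^\circ$. We use the following construction. Suppose that several paths start at a node $v$ and are otherwise disjoint. Since $G-v$ is connected, their node sets without $v$ can be grown into a partition of $V-v$ into connected classes. After these classes are contracted, they form a connected graph, and each is adjacent to $v$.

If $v\in T^1\setminus T^2$, Menger's theorem gives two such paths from $v$ to distinct nodes of $T^2$. This yields minor 1. Hence all terminal sets equal one set $T$.

Each component $R$ of $G-T$ has at least two neighbors, by 2-connectivity. If it has three, take a tree with these three as its leaves and all other nodes in $R$. Its node $v$ of degree three yields minor 2.

So $R$ has exactly two neighbors $s,t$. Let $\Gamma_R$ be the network formed by the edges meeting $R$. The graph $\Gamma_R+st$ is 2-connected, so every edge of $\Gamma_R$ lies on an $s$–$t$ path. By Duffin's theorem ([7], see also [15]), a network with this property is either series-parallel or contains the Wheatstone bridge as a minor. The bridge is the graph of minor 2, with $s,t$ mapped to $a,c$. In the second case, every node outside $R$ can be contracted onto $s$ or $t$ along a forest in $G-R$, and we obtain minor 2. This proves the condition in (a) for all $K\ge2$.

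Let $K\ge3$. If $|T|\ge3$, two paths from some $v\in T$ to distinct nodes of $T-v$ yield minor 3. Hence $T=\{s,t\}$, and $G$ is the parallel composition of the networks $\Gamma_R$ and possibly the edge $st$. By minor 4, there are at most two components $R$.

Each $\Gamma_R$ is a series composition, because $R$ is connected and $st\notin\Gamma_R$. Suppose that it is not one-sided. Then one of its two series parts contains a parallel composition of two networks, neither of which is a single edge. Reduce this series part to two parallel paths of length two, and reduce the other series part to one edge. By 2-connectivity there is an $s$–$t$ path outside $\Gamma_R$, which we contract to one edge. This is minor 5, up to exchanging $s$ and $t$. So all $\Gamma_R$ are one-sided, and $G+st$ is outerplanar.

**Step 3: a sufficient condition.** Let $x\in\mathcal S^\circ$. To prove $x\in\mathcal S$, it suffices to construct random sets $X$ and $Z^k\in\mathcal F^k$ with
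$$\Pr(e\in X)\le x^0_e,\qquad\Pr(e\in Z^k\setminus X)\le x^k_e\qquad\text{for all }e,k.\tag{7}$$
Indeed, first add edges to $X$ at random until its mean is $x^0$. Then put $Y^k=Z^k\setminus X$, and add edges outside $X$ to $Y^k$ at random until its mean is $x^k$. This is possible because $x^0+x^k\le\mathbf 1$.

**Step 4: sufficiency in (b).** We round with one common random number, a standard device [3]. For a network $\Gamma$, let $\mu^k(\Gamma)$ be the maximum flow between its ends under the capacities $x^0+x^k$.

*Claim.* For every one-sided $\Gamma$ there are sets $\Omega_e\subseteq[0,\infty)$ of length at most $x^0_e$, independent of $k$, with the following property. For each $k$ and each $0\le\lambda\le\mu^k(\Gamma)$, one can assign to every $\omega\in[0,\lambda)$ a path $P(\omega)$ between the ends of $\Gamma$ such that, for every edge $e$, the set $\{\omega\mid e\in P(\omega),\ \omega\notin\Omega_e\}$ has length at most $x^k_e$.

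For a single edge, take $\Omega_e=[0,x^0_e)$. For a series composition, concatenate the paths.

Now let $\Gamma$ be $\Gamma'$ in parallel with an edge $g$. Put $\Omega_g=[0,x^0_g)$, and shift the sets of $\Gamma'$ by $x^0_g$. Use $g$ on the initial segment of $[0,\lambda)$ up to $x^0_g$. If $\lambda>x^0_g$, use $\Gamma'$ on the next segment, of length $\min\{\lambda-x^0_g,\mu^k(\Gamma')\}$, and use $g$ on the rest. The rest has length at most $x^k_g$, since $\lambda\le x^0_g+x^k_g+\mu^k(\Gamma')$. All sets constructed are finite unions of intervals. This proves the claim.

Write $G$ as the parallel composition of one-sided networks $\Gamma_1,\Gamma_2$ and $g=st$, where absent parts have capacity zero. Put $\Omega_g=[0,x^0_g)$. Shift the sets of $\Gamma_1$ by $x^0_g$, and reflect those of $\Gamma_2$ by $\omega\mapsto1-\omega$. Draw $\omega$ uniformly from $[0,1)$, and let $X=\{e\mid\omega\in\Omega_e\}$.

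For scenario $k$, put
$$\lambda_1=\min\{\mu^k(\Gamma_1),\,1-x^0_g\},\qquad\lambda_2=\min\{\mu^k(\Gamma_2),\,1-x^0_g-\lambda_1\}.$$
Use $g$ on $\Omega_g$ and $\Gamma_1$ on the next segment of length $\lambda_1$. Use $\Gamma_2$ on the final segment of length $\lambda_2$, and use $g$ on the gap between them. The capacities $x^0+x^k$ admit a unit $s$–$t$ flow, so the gap has length at most $x^k_g$. The chosen paths $Z^k$ satisfy (7).

**Step 5: sufficiency in (a).** Form a multigraph on $T$ with one *link* for each edge of $G[T]$ and one for each network $\Gamma_R$. Every feasible set contains a *basic* set, obtained by choosing a spanning tree of links and one path through each chosen link. Thus $x^0+x^k\ge w^k$, where $w^k$ is the mean of a random basic set. For each subnetwork $\Gamma$ in the series-parallel decompositions of the links, let $w^k(\Gamma)$ be the probability that this set passes through $\Gamma$.

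Call two events *nested* if one implies the other almost surely. The joint law of nested events is determined by their probabilities, and their complements are also nested. We construct basic sets $Z^1,Z^2$ such that, for every $\Gamma$, the two events "$Z^k$ passes through $\Gamma$" are nested and have probabilities $w^k(\Gamma)$.

We start with the links. Let $\mathcal T$ be the spanning tree polytope of the multigraph, and consider
$$\{(a,b^1,b^2)\ge0\mid a+b^1\in\mathcal T,\ a+b^2\in\mathcal T\}.$$
Take three copies of the link set, numbered $0,1,2$. Let $M_k$ be the matroid in which copies $0$ and $k$ form parallel copies of the graphic matroid and the remaining copy is free. The displayed polytope is a face of the intersection of the independence polytopes of $M_1$ and $M_2$. That intersection is integral by Edmonds' theorem [8].

Decompose the point with $a(\Gamma)=\min_kw^k(\Gamma)$ and $b^k(\Gamma)=w^k(\Gamma)-a(\Gamma)$ into integer points. This gives two random spanning trees with the required nested events.

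We now proceed downward. In a series composition, both parts inherit the events of the whole. In a parallel composition $\Gamma$ of $\Gamma'$ and $\Gamma''$, each scenario has three outcomes: $\Gamma'$, $\Gamma''$, and neither. Take a maximal coupling of the two distributions, in which both scenarios have a given outcome with the smaller of its two probabilities.

In this coupling the events of each outcome are nested, and hence so are the events of passing through $\Gamma$. The latter therefore have the joint law already constructed. Sampling from the coupling conditionally on them extends the construction to $\Gamma'$ and $\Gamma''$.

At the end, the events $e\in Z^1$ and $e\in Z^2$ are nested for every edge $e$. With additional randomness, we can choose a uniform variable $U_e\in[0,1)$ such that $e\in Z^k$ exactly when $U_e<w^k_e$. Let $X=\{e\mid U_e<x^0_e\}$. Then
$$\Pr(e\in Z^k\setminus X)=\max\{0,\,w^k_e-x^0_e\}\le x^k_e,$$
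which proves (7). □

The case $T=V$ of part (a) is a direct consequence of matroid intersection, and we do not claim it as new; compare [1, 11]. It shows that "three" cannot be replaced by "two" in the first statement of Theorem 5. Theorems 5 and 6 together give the following.

**Corollary 4.** *Let $G$ be 2-connected and $K\ge3$. Suppose that all requirements are binary, or that all scenarios share one requirement matrix. Then the inequalities of Theorem 1, together with $x\ge0$ and $x^0+x^k\le\mathbf 1$, describe $\mathcal S$ if and only if every scenario asks for one path between the same two nodes $s,t$ and $G+st$ is outerplanar.*

In this case each $\mathcal S^k$ is described by cuts and bounds. The undirected cut relaxation is therefore integral for any number of scenarios.

## 5. Discussion, conclusions, and future work

The facet of [14] is one vertex of a polyhedron of liftings. We determined exactly when this polyhedron has vertices that couple scenarios, and we described its binary vertices for matroidal facets. The resulting inequalities can improve the single-scenario bound by a factor approaching the connectivity requirement.

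Several questions remain. We have not classified the instances with $\mathcal S=\mathcal S^\circ$ in which some requirement is at least two but no such matrix occurs in three scenarios. Our separation algorithm needs bounded requirements and scenarios that connect all nodes, and we do not know whether (5) can be separated efficiently in the presence of Steiner nodes. Finally, we have made no computational experiments. Inequalities (5) involve several scenarios at once, so their use in the two-stage branch&cut algorithm of [14] requires further work.
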